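# STRONG PRIMAL CONVERGENCE OF AN ANCHORED MODIFIED SUBGRADIENT ALGORITHM UNDER DUAL ATTAINMENT OR A KNOWN CALMNESS MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonconvex, nonsmooth minimization problem in a reflexive Banach space, with an augmented Lagrangian dual built from a weakly lower semicontinuous, weakly level-compact parameterization. For the inexact modified subgradient algorithm of Burachik, Iusem and Melo, weak accumulation points of the primal sequence are solutions, but the sequence need not converge, even weakly. We add to the subproblems a vanishing term made of squared distances, in an equivalent Kadec–Klee norm, to a list of earlier iterates. The subproblems are solved globally, up to any prescribed positive tolerances tending to zero. If a dual solution exists, the whole primal sequence converges in norm to a global minimizer, and the dual sequence reaches a dual solution in finitely many steps. The minimizer need not be unique. A second variant gives primal norm convergence without dual solutions, provided that the perturbation function is calm with respect to a modulus supplied to the algorithm. This proviso is exact for deterministic methods that see the problem only through inexact subproblem solutions: one such method can handle a family of moduli if and only if a single modulus dominates each member near zero, up to a constant.

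**Key words.** Banach spaces, nonconvex optimization, augmented Lagrangian, modified subgradient algorithm, strong convergence, calmness.

**AMS subject classifications.** 90C26; 49M29; 65K10; 90C48

## 1. Introduction

Augmented Lagrangians associate to a nonconvex problem a concave dual problem with the same optimal value, under mild assumptions; see [10] and [18, Chapter 11]. A method that solves the dual problem produces primal points as well, namely the approximate minimizers of the Lagrangian. Since the aim is to solve the primal problem, one wants these points to converge to a primal solution.

The modified subgradient algorithm was introduced by Gasimov [15] for the sharp Lagrangian. Burachik, Iusem and Melo gave stepsize rules that do not use the optimal value [7], and then extended the method to reflexive Banach spaces and inexact subproblems [8]. For this extension, called IMSg, they proved that all weak accumulation points of the primal sequence are solutions. They also proved weak convergence of the dual sequence when a dual solution exists and the errors satisfy a condition, called $(A_1)$, which ties them to the current infeasibility and duality gap. Burachik and Liu [9] treated a larger class of Lagrangians and obtained strong dual convergence. Their primal conclusion again concerns weak accumulation points. The general analysis of Dolgopolik [12, 13] also describes accumulation points, and gives weak convergence of a bounded primal sequence when the solution is unique [13, Corollary 2]. For IMSg this cannot be improved: with exact subproblems and a solvable dual, its iterates can stay at distance one from the solution set and have no weak limit (Example 3.1).

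The results known to us on convergence of the whole primal sequence need more structure. Strong convergence can be forced in convex and monotone problems [1, 19]. For nonconvex problems, convergence to a critical point has been proved in finite dimensions under the Kurdyka–Łojasiewicz property [3], and local strong convergence under second-order conditions [4]. Methods based on global solution of the subproblems, such as [2], give optimality of accumulation points. Tikhonov regularization gives strongly convergent subsequences, and the whole sequence converges if the minimum-norm solution is unique [14].

We propose an *anchored* version of IMSg for the Lagrangians of [8, 9] with level-bounded augmenting function. Its subproblems contain a small convex term that attracts the iterate to a list of earlier iterates, called anchors. A new iterate is appended to the list if it is close enough to the anchors, and otherwise the list is shortened. As in [8], the subproblems must be solved globally, up to a tolerance. Under the assumptions (H1)–(H4) of Section 2, we obtain three results.

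First, if a dual solution exists, the whole primal sequence converges strongly to an exact global minimizer, and the dual sequence reaches a dual solution after finitely many steps (Theorem 3.5). This takes one subproblem per iteration. It requires no convexity, smoothness or uniqueness. The tolerances are any prescribed positive sequence tending to zero, so $(A_1)$ is not assumed.

Second, with two subproblems per iteration, strong primal convergence persists without dual solutions, provided that the perturbation function is calm with respect to a modulus $\omega$ given to the algorithm (Theorem 3.6). Each problem has such a modulus, and one fixed modulus covers all Hölder calm problems.

Third, we determine the families of moduli for which strong convergence can be achieved by a single deterministic method that uses only inexact subproblem solutions. They are exactly the families covered by our second variant (Theorem 3.8). The obstruction occurs already for convex problems in two variables, and for convex problems with a unique solution in Hilbert space.

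Several ingredients come from elsewhere. Weighted sums of squared distances to successive near-minimizers are the perturbations of the Borwein–Preiss variational principle [5]. The passage from weak to strong convergence along a subsequence is the usual argument in Tikhonov regularization [14]. The idea of revising nested choices, each only finitely often, was suggested by limit constructions in computability theory, notably the low basis theorem [6, 16]. Freezing the penalty parameter when the infeasibility is small is a standard device [11], our basic dual estimates follow [8, 9], and the negative result uses a resisting oracle in the sense of [17].

Section 2 contains the setting and some auxiliary facts. Section 3 states the algorithm and the results common to its two variants, which are analyzed in Sections 3.1 and 3.2. Section 3.3 shows that a modulus is needed, and Section 3.4 compares the method with IMSg.

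## 2. Preliminaries

Let $X$ be a real reflexive Banach space and $H$ a real Hilbert space. Weak convergence is denoted by $\rightharpoonup$, and w-lsc means weakly lower semicontinuous. We assume that the norm of $X$ has the *Kadec–Klee property*:
$$x_k\rightharpoonup x\ \text{ and }\ \|x_k\|\to\|x\|\quad\Longrightarrow\quad \|x_k-x\|\to0 .$$
All uniformly convex norms have this property. Moreover, every reflexive space has an equivalent locally uniformly convex norm [20], and such a norm has it too. Thus the assumption only specifies which norm the algorithm uses.

The primal problem is
$$\min\ \varphi(x)\quad\text{s.t. } x\in X. \tag{2.1}$$
A *dualizing parameterization* is a function $f:X\times H\to\mathbb R\cup\{+\infty\}$ with $f(\cdot,0)=\varphi$. Its *perturbation function* is $\beta(z):=\inf_x f(x,z)$.

**DEFINITION 2.1.** *The function $f$ is* weakly level-compact *if, for each $\bar z\in H$ and $\gamma\in\mathbb R$, there are a weak neighborhood $V$ of $\bar z$ and a weakly compact set $B\subset X$ such that $z\in V$ and $f(x,z)\le\gamma$ imply $x\in B$.*

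We assume the following throughout.

**(H1)** $f$ is w-lsc and weakly level-compact, and $\varphi\not\equiv+\infty$.

**(H2)** The augmenting function $\sigma:H\to[0,+\infty]$ is w-lsc, has bounded sublevel sets, and vanishes exactly at $0$.

**(H3)** The map $\Lambda:H\to H$ satisfies $\|\Lambda(z)\|\le\sigma(z)$ for all $z$, and $\langle\Lambda(\cdot),y\rangle$ is weakly upper semicontinuous for all $y$.

The setting of [8] is the case where $\Lambda$ is the identity. General maps $\Lambda$ are those of [9], and $\Lambda=0$ gives penalty methods. By (H1), the sublevel sets of $\varphi$ are weakly compact. Hence the solution set $P_*$ of (2.1) is nonempty, and the optimal value $\bar q:=\beta(0)$ is finite.

Let $F:=\{(x,z):f(x,z)<\infty,\ \sigma(z)<\infty\}$. For $(y,c)\in H\times\mathbb R_+$ and $(x,z)\in F$, put
$$\Phi_{(y,c)}(x,z):=f(x,z)-\langle\Lambda(z),y\rangle+c\,\sigma(z),\qquad q(y,c):=\inf_F\Phi_{(y,c)}.$$
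The dual problem is to maximize $q$ over $H\times\mathbb R_+$, and $D_*$ denotes its solution set. Being an infimum of continuous affine functions, $q$ is upper semicontinuous. Taking $z=0$ shows that $q\le\bar q$. Our last assumption is:

**(H4)** $q(y,c)>-\infty$ for some $(y,c)\in H\times\mathbb R_+$.

**THEOREM 2.2** ([8, Theorem 2.4], [9, Theorem 3.1]). *Under* (H1)–(H4), $\sup q=\bar q$.

Thus $D_*=\{(y,c):q(y,c)=\bar q\}$. For $r\ge0$ we write
$$A_r(y,c):=\{(x,z)\in F:\Phi_{(y,c)}(x,z)\le q(y,c)+r\}.$$
By (H3) and the Cauchy–Schwarz inequality, on $F$ we have
$$\Phi_{(y',c')}(x,z)\ge\Phi_{(y,c)}(x,z)+\big(c'-c-\|y'-y\|\big)\sigma(z). \tag{2.2}$$

**EXAMPLE 2.1.** Consider a feasible problem
$$\min\ \psi(x)\quad\text{s.t. } x\in K,\ h(x)=0,$$
where $K$ is weakly compact, $\psi:K\to\mathbb R$ is w-lsc, and $h:K\to H$ is continuous for the weak topologies. Let $f(x,z)=\psi(x)$ if $x\in K$ and $h(x)=z$, and $f(x,z)=+\infty$ otherwise. With $\sigma=\|\cdot\|$ and $\Lambda$ the identity, (H1)–(H4) hold. Minimizing $\Phi_{(y,c)}$ amounts to minimizing over $K$ the sharp Lagrangian $\psi(x)-\langle y,h(x)\rangle+c\|h(x)\|$.

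The next two lemmas are variants of [8, Lemmas 3.2 and 3.6].

**LEMMA 2.3.** *Suppose that $q(y,c')>-\infty$ and $c>c'$. Then each sublevel set of $\Phi_{(y,c)}$ is bounded, and $\sigma(z)$ is bounded on it.*

*Proof.* If $\Phi_{(y,c)}(x,z)\le\gamma$, then $(c-c')\sigma(z)\le\gamma-q(y,c')$. So $\sigma(z)\le b$ for a constant $b$, and by (H2) $z$ lies in a fixed closed ball. Moreover, $f(x,z)\le\gamma+b\|y\|$. The ball is weakly compact, so it is covered by finitely many of the neighborhoods that Definition 2.1 provides for the level $\gamma+b\|y\|$. Hence $x$ lies in a fixed finite union of weakly compact sets. □

**LEMMA 2.4.** *a) If $\sigma(z_k)\to0$, then $z_k\rightharpoonup0$.*

*b) Let $y\in H$, $c>0$ and $\{(x_k,z_k)\}\subset F$. Suppose that $z_k\rightharpoonup0$ and $\limsup_k\Phi_{(y,c)}(x_k,z_k)\le\bar q$. Then $\sigma(z_k)\to0$, $f(x_k,z_k)\to\bar q$, the sequence $\{x_k\}$ is bounded, and its weak accumulation points belong to $P_*$.*

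*Proof.* a) By (H2), $\{z_k\}$ is bounded and each of its weak accumulation points is a zero of $\sigma$.

b) By (H3), $\limsup_k\langle\Lambda(z_k),y\rangle\le0$. Therefore
$$\limsup_k\,\big[f(x_k,z_k)+c\,\sigma(z_k)\big]\le\bar q. \tag{2.3}$$
Definition 2.1, with $\bar z=0$ and $\gamma=\bar q+1$, shows that $\{x_k\}$ is bounded. If $x_{k_j}\rightharpoonup\bar x$, then
$$\bar q\le f(\bar x,0)\le\liminf_j f(x_{k_j},z_{k_j})\le\limsup_j f(x_{k_j},z_{k_j})\le\bar q,$$
so $\bar x\in P_*$. Every subsequence of $\{x_k\}$ has a weakly convergent subsequence, and hence $f(x_k,z_k)\to\bar q$. Now (2.3) gives $\sigma(z_k)\to0$. □

**DEFINITION 2.5.** *A* modulus *is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. The problem is $\omega$-*calm *if there are $C,t_0>0$ such that*
$$\beta(z)\ge\beta(0)-C\,\omega(\sigma(z))\quad\text{whenever }\sigma(z)\le t_0 .$$

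By concavity and monotonicity, every modulus satisfies
$$\omega(\delta)\min\{1,t/\delta\}\le\omega(t)\qquad(t\ge0,\ \delta>0). \tag{2.4}$$

**PROPOSITION 2.6.** *i) If $D_*\ne\emptyset$, the problem is $\omega$-calm for every modulus $\omega$.*

*ii) In all cases, the problem is $\omega$-calm for some modulus $\omega$.*

*Proof.* i) If $(\bar y,\bar c)\in D_*$, then $\beta(z)\ge\bar q-(\|\bar y\|+\bar c)\sigma(z)$ whenever $\sigma(z)<\infty$. Apply (2.4) with $\delta=1$.

ii) For each $m\ge1$ there is $\delta_m>0$ such that $\beta(z)\ge\bar q-2^{-m}$ whenever $\sigma(z)\le\delta_m$. Otherwise we could find $(x_k,z_k)\in F$ with $\sigma(z_k)\to0$ and $f(x_k,z_k)<\bar q-2^{-m}$, contradicting Lemma 2.4 with $(y,c)=(0,1)$. We may assume that $\delta_m$ decreases strictly to $0$. Then
$$\omega(t):=\sum_{m\ge1}2^{-m}\min\{1,t/\delta_m\} \tag{2.5}$$
is a modulus. If $\delta_{m+1}<\sigma(z)\le\delta_m$, then $\bar q-\beta(z)\le2^{-m}\le2\omega(\sigma(z))$. □

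**REMARK 2.1.** Define $\omega_{\log}(0)=0$, $\omega_{\log}(t)=1/(2-\ln t)$ for $0<t\le1$, and $\omega_{\log}(t)=1/2$ for $t>1$. This is a modulus, and $t^p=O(\omega_{\log}(t))$ as $t\downarrow0$ for every $p>0$. So a problem that is Hölder calm, with any exponent and constant, is $\omega_{\log}$-calm.

## 3. Anchored Inexact Modified Subgradient Algorithm (AIMSg)

At iteration $k$ the algorithm holds a dual point $(y_k,c_k)$, a weight $\varepsilon_k>0$, and a list of anchors $a_0^k,\dots,a_{n_k}^k\in X$. We write $\Phi_k:=\Phi_{(y_k,c_k)}$, $q_k:=q(y_k,c_k)$ and
$$\Pi_k(x):=\sum_{i=0}^{n_k}3^{-i}\,\|x-a_i^k\|^2 .$$

**Step 0.** Choose $(y_0,c_0)$ such that $q(y_0,c)>-\infty$ for some $c\in[0,c_0)$. Choose $a_0\in X$, $\kappa\ge0$, $\varepsilon_0>0$, a sequence $\{\alpha_k\}\subset[\bar\alpha,\alpha]$ with $\bar\alpha>0$, and tolerances $r_k>0$ with $r_k\to0$. Set $k:=0$, $n_0:=0$ and $a_0^0:=a_0$.

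**Step 1.** (Anchored subproblem) Find $(x_k,v_k)\in F$ such that $\Psi_k(x_k,v_k)\le\inf_F\Psi_k+r_k$, where
$$\Psi_k(x,z):=\Phi_k(x,z)+\kappa\,\sigma(z)+\varepsilon_k\Pi_k(x).$$

**Step 2.** (Updating the anchors)

a) If $\|x_k-a_i^k\|\le1/i$ for all $i=1,\dots,n_k$, append $x_k$ to the list, so that $n_{k+1}=n_k+1$. This case includes $n_k=0$.

b) Otherwise, let $i$ be the smallest index for which the test fails. Delete $a_i^k,\dots,a_{n_k}^k$, so that $n_{k+1}=i-1$.

**Step 3.** (Updating the dual variables) Select $z_k$ with $\sigma(z_k)<\infty$ and a threshold $\tau_k\ge0$. If $\sigma(z_k)\le\tau_k$, set $s_k:=0$ (a *null step*). Otherwise select $s_k>0$. Define
$$y_{k+1}:=y_k-s_k\Lambda(z_k),\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k).$$
Select $\varepsilon_{k+1}>0$, set $k:=k+1$, and return to Step 1.

The selections are specified in Sections 3.1 and 3.2. Any point with finite dual value becomes admissible in Step 0 once its penalty parameter is increased. Note that $c_0>0$ and that $a_0$ is never deleted. If $X$ is a Hilbert space, $\Pi_k$ is, up to an additive constant, a multiple of the squared distance to a weighted mean of the anchors. Step 1 is then an ordinary proximal subproblem.

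We begin with the results common to both variants. Put $T_k:=\sum_{j<k}s_j\sigma(z_j)$.

**PROPOSITION 3.1.** *i) For all $k$ and $(x,z)\in F$,*
$$\Phi_{k+1}(x,z)\ge\Phi_k(x,z)\ge\Phi_0(x,z)+\bar\alpha T_k\,\sigma(z).$$
*In particular, $\{q_k\}$ is nondecreasing and Step 1 is well defined.*

*ii) If $\{T_k\}$ is bounded, then $\{(y_k,c_k)\}$ converges strongly. Otherwise $c_k\to\infty$.*

*iii) If $D_*\neq\emptyset$, there is $\bar C\ge0$ such that $\Phi_k(x,z)\ge\bar q+(\bar\alpha T_k-\bar C)\sigma(z)$ on $F$ for all $k$.*

*Proof.* We have $c_{k+1}-c_k-\|y_{k+1}-y_k\|\ge\bar\alpha s_k\sigma(z_k)$. The inequalities in (i) follow from (2.2) by induction. Hence $\inf_F\Psi_k\ge q_0>-\infty$, and an $r_k$-minimizer exists.

Item (ii) follows from $c_k\ge c_0+T_k$ and
$$\|y_{k+1}-y_k\|+|c_{k+1}-c_k|\le(2+\alpha)s_k\sigma(z_k).$$

For (iii), take $(\bar y,\bar c)\in D_*$ and $\bar C:=\bar c+\|\bar y-y_0\|$. By (2.2), $\Phi_0(x,z)\ge\bar q-\bar C\sigma(z)$. Now use (i). □

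The next lemma shows that Step 1 selects a particular inexact solution of the usual subproblem.

**LEMMA 3.2.** *a) For all $k$ and all $x\in P_*$,*
$$\Pi_k(x_k)\le\Pi_k(x)+\frac{\bar q-q_k+r_k}{\varepsilon_k}. \tag{3.1}$$

*b) If $\{\varepsilon_k\}$ is bounded, there is $\Gamma\ge0$ such that $(x_k,v_k)\in A_{r_k+\Gamma\varepsilon_k}(y_k,c_k+\kappa)$ for all $k$.*

*Proof.* For $x\in P_*$ we have
$$q_k+\varepsilon_k\Pi_k(x_k)\le\Psi_k(x_k,v_k)\le\Psi_k(x,0)+r_k=\bar q+\varepsilon_k\Pi_k(x)+r_k, \tag{3.2}$$
which gives (a).

For (b), fix $x\in P_*$. If $n_k=0$, then (3.2) and $\Phi_0\le\Psi_k$ give
$$\Phi_0(x_k,v_k)\le\bar q+\varepsilon_k\|x-a_0\|^2+r_k .$$
By Lemma 2.3, the set $\{x_k:n_k=0\}$ is bounded. Every anchor $a_1^k$ belongs to this set, and Step 2 ensures $\|a_i^k-a_1^k\|\le1$ for $1\le i\le n_k$. So all the anchors lie in one bounded set.

The set $L:=\{(x,z)\in F:\Phi_0(x,z)\le\bar q+1\}$ is also bounded, by Lemma 2.3. Since $\sum_i3^{-i}<\infty$, the number
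$$\Gamma:=\sup\{\Pi_k(x):k\ge0,\ (x,z)\in L\}$$
is finite. We have $\Phi_{(y_k,c_k+\kappa)}\ge\Phi_0$ and $q(y_k,c_k+\kappa)\le\bar q$, so the infimum defining $q(y_k,c_k+\kappa)$ may be taken over $L$. Therefore
$$\Phi_{(y_k,c_k+\kappa)}(x_k,v_k)\le\inf_F\Psi_k+r_k\le q(y_k,c_k+\kappa)+\Gamma\varepsilon_k+r_k .\qquad\square$$

The following theorem is the core of the analysis. It depends only on the rule in Step 2.

**THEOREM 3.3.** *Let $\{x_k\}\subset X$ be a bounded sequence whose weak accumulation points lie in a set $S$. Let the functions $\Pi_k$ be generated from $\{x_k\}$ by Step 2. Suppose that there are numbers $\mu_k\to0$ such that*
$$\Pi_k(x_k)\le\Pi_k(x)+\mu_k\quad\text{for all }x\in S\text{ and all }k. \tag{3.3}$$
*Then $\{x_k\}$ converges strongly to a point of $S$.*

*Proof.* Call an integer $n\ge0$ *settled* if $n_k\ge n$ for all large $k$. In that case the anchors in positions $0,\dots,n$ are eventually constant, because deleting one of them at iteration $k$ gives $n_{k+1}<n$. We show by induction that every $n$ is settled. This is clear for $n=0$.

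Suppose that $n-1$ is settled and $n$ is not. Choose $\bar k$ such that $n_k\ge n-1$ for $k\ge\bar k$. Let $a_0,\dots,a_{n-1}$ be the anchors in the first $n$ positions from then on, and put
$$Q(x):=\sum_{i=0}^{n-1}3^{-i}\|x-a_i\|^2,\qquad Q_*:=\inf_SQ .$$
There are infinitely many $k\ge\bar k$ with $n_k=n-1$. List them as $k_1<k_2<\cdots$.

Nothing is deleted at iteration $k_j$, since $n_{k_j+1}\ge n-1$. So $x_{k_j}$ is appended in position $n$. It stays there until iteration $l_j:=k_{j+1}-1>k_j$, at which $n$ is the smallest index failing the test. The anchors beyond position $n$ at iteration $l_j$ were appended after iteration $k_j$, so they passed the test against $x_{k_j}$. Thus
$$a_n^{l_j}=x_{k_j},\qquad\|x_{l_j}-x_{k_j}\|>\frac1n,\qquad\|a_i^{l_j}-x_{k_j}\|\le\frac1n\quad(n<i\le n_{l_j}). \tag{3.4}$$
Restricting $j$ to an infinite set, we may assume that $x_{k_j}\rightharpoonup\bar x\in S$ and $x_{l_j}\rightharpoonup\tilde x\in S$.

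Since $\Pi_{k_j}=Q$, condition (3.3) gives $Q(x_{k_j})\le Q_*+\mu_{k_j}$. As $Q$ is w-lsc,
$$Q_*\le Q(\bar x)\le\liminf_jQ(x_{k_j})\le\limsup_jQ(x_{k_j})\le Q_* .$$
Hence $Q(x_{k_j})\to Q(\bar x)=Q_*$. Both $\|\cdot-a_0\|^2$ and $Q-\|\cdot-a_0\|^2$ are w-lsc, so convergence of their sum forces $\|x_{k_j}-a_0\|\to\|\bar x-a_0\|$. By the Kadec–Klee property,
$$\rho_j:=\|x_{k_j}-\bar x\|\to0 .$$

Now apply (3.3) with $k=l_j$ and $x=\bar x$. Using (3.4) and $\sum_{i>n}3^{-i}=3^{-n}/2$, we obtain
$$
\begin{aligned}
Q(x_{l_j})+\frac{3^{-n}}{n^2}&\le\Pi_{l_j}(x_{l_j})\le\Pi_{l_j}(\bar x)+\mu_{l_j}\\
&\le Q_*+3^{-n}\rho_j^2+\frac{3^{-n}}2\Big(\rho_j+\frac1n\Big)^2+\mu_{l_j}.
\end{aligned}
$$
Since $\liminf_jQ(x_{l_j})\ge Q(\tilde x)\ge Q_*$, passing to the limit gives $3^{-n}/n^2\le3^{-n}/(2n^2)$. This contradiction completes the induction.

Fix $n\ge1$, and let $a_n$ be the final anchor in position $n$. For all large $k$ we have $\|x_k-a_n\|\le1/n$, since otherwise $a_n$ would be deleted. So $\{x_k\}$ is a Cauchy sequence. Its limit is a weak accumulation point, and therefore lies in $S$. □

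We turn to the dual sequence.

**LEMMA 3.4.** *Assume that*

*i) there are $u_k\in X$ and $\gamma_k\to0$ with $(u_k,z_k)\in A_{\gamma_k}(y_k,c_k)$ for all $k$;*

*ii) if $\{T_k\}$ is bounded, then $z_k\rightharpoonup0$.*

*Then the following statements hold.*

*a) $\sigma(z_k)\to0$ and $q_k\to\bar q$. If $\{T_k\}$ is bounded, then $\{(y_k,c_k)\}$ converges strongly to a dual solution. If $D_*=\emptyset$, then $c_k\to\infty$.*

*b) Suppose also that $D_*\ne\emptyset$, that $\{s_k\sigma(z_k)\}$ is bounded, and that $\gamma_k\le R\tau_k$ for some $R>0$ and all $k$. Then $\{T_k\}$ is bounded.*

*Proof.* a) By Proposition 3.1(i),
$$\Phi_0(u_k,z_k)+\bar\alpha T_k\sigma(z_k)\le\Phi_k(u_k,z_k)\le q_k+\gamma_k\le\bar q+\gamma_k. \tag{3.5}$$
If $T_k\to\infty$, then (3.5) and $\Phi_0\ge q_0$ give $\sigma(z_k)\to0$. By Lemma 2.4(a) and (ii), $z_k\rightharpoonup0$ whether or not $\{T_k\}$ is bounded. Lemma 2.4(b), applied to $\Phi_0$, gives $\sigma(z_k)\to0$ and $f(u_k,z_k)\to\bar q$. Thus $\Phi_0(u_k,z_k)\to\bar q$, and (3.5) yields $q_k\to\bar q$.

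If $\{T_k\}$ is bounded, the dual sequence converges strongly by Proposition 3.1(ii). Its limit belongs to $D_*$ because $q$ is upper semicontinuous. Consequently, if $D_*=\emptyset$, then $\{T_k\}$ is unbounded and $c_k\to\infty$.

b) If $s_k>0$, then $\sigma(z_k)>\tau_k\ge0$. Proposition 3.1(iii) and (3.5) give
$$(\bar\alpha T_k-\bar C)\,\sigma(z_k)\le\gamma_k\le R\,\sigma(z_k).$$
So $T_{k+1}>T_k$ is possible only when $T_k\le(R+\bar C)/\bar\alpha$. The increments of $\{T_k\}$ are bounded, and the result follows. □

### 3.1. Algorithm 1

This variant solves one subproblem per iteration. Set
$$\kappa:=0,\qquad z_k:=v_k,\qquad\tau_k:=\varepsilon_k:=\sqrt{r_k}.$$
Fix $\theta>0$ and $\{\theta_j\}\subset(0,\theta]$ with $\sum_j\theta_j=\infty$. If the $j$-th non-null step occurs at iteration $k$, choose $s_k$ so that
$$\theta_j\le s_k\sigma(z_k)\le\theta .$$
This is the second stepsize rule of [8], with only non-null steps counted. We call the method AIMSg-1.

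**THEOREM 3.5.** *Under* (H1)–(H4)*, the sequences generated by* AIMSg-1 *have the following properties.*

*a) $\sigma(v_k)\to0$, $f(x_k,v_k)\to\bar q$ and $q_k\to\bar q$. The sequence $\{x_k\}$ is bounded, and its weak accumulation points lie in $P_*$. If $D_*=\emptyset$, then $c_k\to\infty$.*

*b) If $D_*\ne\emptyset$, then $(y_k,c_k)$ equals a fixed dual solution for all large $k$, and the whole sequence $\{x_k\}$ converges strongly to a primal solution.*

*Proof.* a) By Lemma 3.2(b), assumption (i) of Lemma 3.4 holds with $u_k=x_k$ and $\gamma_k=r_k+\Gamma\sqrt{r_k}$. If $\{T_k\}$ is bounded, there are only finitely many non-null steps, because $\sum_j\theta_j=\infty$. Then $\sigma(z_k)\le\sqrt{r_k}$ for large $k$, and assumption (ii) follows from Lemma 2.4(a). Lemma 3.4(a) gives the assertions about $\sigma(v_k)$, $q_k$ and $c_k$. The others follow from Lemma 2.4, since $\Phi_0(x_k,v_k)\le\bar q+\gamma_k$.

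b) We have $s_k\sigma(z_k)\le\theta$, and $\gamma_k\le R\tau_k$ with $R:=\Gamma+\sup_k\sqrt{r_k}$. By Lemma 3.4(b), $\{T_k\}$ is bounded. So all but finitely many steps are null, and the dual sequence is eventually constant. Its final value is a dual solution by Lemma 3.4(a).

Hence $q_k=\bar q$ for large $k$, and the last term in (3.1) then equals $\sqrt{r_k}$, which tends to zero. In view of (a), Theorem 3.3 applies with $S=P_*$. □

### 3.2. Algorithm 2

Without dual solutions, the gap $\bar q-q_k$ never vanishes, and (3.1) is useful only if $\varepsilon_k$ decreases more slowly than this gap. We estimate the gap by means of a second subproblem, without anchors.

Fix a modulus $\omega$ and numbers $\theta>\eta>0$, and set $\kappa:=1$. In Step 3, find
$$(u_k,z_k)\in A_{r_k}(y_k,c_k)$$
and put
$$\tau_k:=r_k,\qquad\varepsilon_{k+1}:=\big(r_k+r_{k+1}+\omega(\sigma(z_k))\big)^{1/2}.$$
At non-null steps use the first stepsize rule of [8]:
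$$\min\{\eta,\|z_k\|\}\le s_k\le\max\{\theta,\sigma(z_k)\}.$$
We call the method AIMSg-2.

**THEOREM 3.6.** *Under* (H1)–(H4)*, the sequences generated by* AIMSg-2 *with modulus $\omega$ have the following properties.*

*a) All the conclusions of Theorem 3.5(a) hold.*

*b) If $D_*\ne\emptyset$, then $\{(y_k,c_k)\}$ converges strongly to a dual solution.*

*c) If the problem is $\omega$-calm, then the whole sequence $\{x_k\}$ converges strongly to a primal solution. In particular, this holds for every choice of $\omega$ when $D_*\neq\emptyset$.*

*Proof.* a) Assumption (i) of Lemma 3.4 holds with $\gamma_k=r_k$. To check (ii), suppose that $\{T_k\}$ is bounded, so that $s_k\sigma(z_k)\to0$. Put $\nu_k:=\min\{\|z_k\|,\sigma(z_k)\}$. At a null step, $\nu_k\le r_k$. At any other step, $\min\{\eta,\nu_k\}\,\nu_k\le s_k\sigma(z_k)$. Hence $\nu_k\to0$. Splitting the indices according to which term attains the minimum, and using Lemma 2.4(a), we get $z_k\rightharpoonup0$.

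Lemma 3.4(a) now gives $\sigma(z_k)\to0$, $q_k\to\bar q$, and the assertion about $c_k$. In particular, $\varepsilon_k\to0$. By Lemma 3.2(b) with $\kappa=1$,
$$q_k+\sigma(v_k)\le\Phi_k(x_k,v_k)+\sigma(v_k)\le\bar q+r_k+\Gamma\varepsilon_k .$$
Thus $\sigma(v_k)\to0$ and $\limsup_k\Phi_0(x_k,v_k)\le\bar q$. Lemma 2.4 gives the remaining assertions.

b) Since $\sigma(z_k)\to0$, the sequence $\{s_k\sigma(z_k)\}$ is bounded. Apply Lemma 3.4(b) with $R=1$, and then Lemma 3.4(a).

c) By Proposition 3.1(i) and (3.5),
$$q_{k+1}\ge q_k\ge\Phi_0(u_k,z_k)-r_k\ge\beta(z_k)-\|y_0\|\sigma(z_k)-r_k .$$
Since $\sigma(z_k)\to0$, calmness and (2.4) provide $C'\ge1$ such that
$$\bar q-q_{k+1}\le r_k+C'\omega(\sigma(z_k))$$
for all large $k$. For these $k$,
$$0\le\frac{\bar q-q_{k+1}+r_{k+1}}{\varepsilon_{k+1}}\le C'\varepsilon_{k+1},$$
and the right-hand side tends to zero. By (3.1) and (a), Theorem 3.3 applies with $S=P_*$. The last assertion follows from Proposition 2.6(i). □

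**REMARK 3.1.** The algorithm does not use the constants $C$ and $t_0$ of Definition 2.5. With $\omega=\omega_{\log}$, its primal sequence converges strongly on all Hölder calm problems satisfying (H1)–(H4). By Proposition 2.6(ii), each problem satisfying (H1)–(H4) is covered by some choice of $\omega$.

### 3.3. Necessity of a Modulus for the Sharp Lagrangian

We now show that the dependence on $\omega$ is unavoidable for methods that learn about the problem only from inexact subproblem solutions.

Let $E$ be $\mathbb R$ or $\ell^2$, with closed unit ball $B_E$. Put $X:=E\times\mathbb R$ and $K:=B_E\times[0,1]$. A *test problem* is
$$\min\ \psi(\xi,t)\quad\text{s.t. }(\xi,t)\in K,\ t=0, \tag{3.6}$$
with $\psi:K\to\mathbb R$ convex and continuous, dualized as in Example 2.1. Let $\mathcal T_1$ be the class of test problems with $E=\mathbb R$. Let $\mathcal T_2$ be the class of those with $E=\ell^2$ that have a unique solution.

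A *query* is a pair $(p,r)$, where $p:K\to\mathbb R$ is continuous and bounded below, and $r>0$. An *admissible answer* for $\psi$ is a pair $(w,\psi(w))$ with $w\in K$ and
$$\psi(w)+p(w)\le\inf_K(\psi+p)+r .$$
A *method* is a deterministic rule that produces, from the answers received so far, an estimate in $X$ and the next query. A *run* is a sequence of admissible answers to the successive queries. The method *solves* a problem if, on every infinite run, the estimates converge strongly to a solution.

Once its free choices are fixed, AIMSg-2 is such a method, with the latest $x_k$ as its estimate. The model allows arbitrary multipliers and arbitrary continuous nonnegative penalty or proximal terms. It does not allow the method to demand exact solutions, or to evaluate $\psi$ at points of its own choice.

**PROPOSITION 3.7.** *Let $\mathcal T$ be $\mathcal T_1$ or $\mathcal T_2$. Suppose that a method solves every problem in $\mathcal T$ that has a dual solution. Then there is a modulus $\omega_0$ with the following property. For every modulus $\omega$ with $\limsup_{t\downarrow0}\omega(t)/\omega_0(t)=\infty$, there are an $\omega$-calm problem in $\mathcal T$ and a run on it whose estimates do not converge strongly.*

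*Proof.* We use the following observation. If $\psi'\ge\psi$ and the two functions agree at all the points returned in a finite run for $\psi$, then that run is also admissible for $\psi'$.

*The problems.* Put $b_m:=2^{-m}$. Let $I=\{m_1<m_2<\cdots\}$ be a nonempty set of positive integers, finite or infinite. If $E=\mathbb R$, put $d_j:=(-1)^j$ and $\chi:=0$. If $E=\ell^2$, with canonical basis $\{e_i\}_{i\ge1}$, put $d_j:=e_{m_j}$ and $\chi(\xi):=\frac12\sum_ib_i\xi_i^2$. In both cases $\|d_j\|=1$ and $\|d_j-d_{j+1}\|\ge\sqrt2$.

For positive numbers $\delta_m$ to be chosen below, define
$$g_j(\xi,t):=\max\Big\{0,\ b_{m_j}\big(1+\langle d_j,\xi\rangle\big)+b_{m_{j+1}}\big(1-\langle d_{j+1},\xi\rangle\big)-\frac{4b_{m_j}t}{\delta_{m_j}}\Big\},$$
$$\psi_I(\xi,t):=\chi(\xi)-b_{m_1}\langle d_1,\xi\rangle+\sum_{1\le j<|I|}g_j(\xi,t).$$
On $K$, each $g_j$ is convex and continuous, takes values in $[0,4b_{m_j}]$, and vanishes for $t\ge\delta_{m_j}$. The series converges uniformly, so $\psi_I$ is convex and continuous. Moreover,
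$$g_j(\xi,0)-g_j(\xi,t)\le4b_{m_j}\min\{1,t/\delta_{m_j}\}.$$
The perturbation function $\beta_I$, which equals $+\infty$ outside $[0,1]$, therefore satisfies
$$\beta_I(0)-\beta_I(t)\le4\sum_{1\le j<|I|}b_{m_j}\min\{1,t/\delta_{m_j}\}\qquad(0\le t\le1). \tag{3.7}$$

At $t=0$ the second entry of each maximum is nonnegative, and the linear terms telescope. If $|I|=N<\infty$, we get
$$\psi_I(\xi,0)=\chi(\xi)-b_{m_N}\langle d_N,\xi\rangle+\text{const}.$$
The unique solution of (3.6) is then $(d_N,0)$. By (3.7), $(0,c)$ is a dual solution for large $c$. If $I$ is infinite, then $\psi_I(\xi,0)=\chi(\xi)+\text{const}$, which has a unique minimizer when $E=\ell^2$. So all these problems belong to $\mathcal T$, and the method solves those with $I$ finite.

*Choice of the $\delta_m$.* Put $\delta_0:=1$, and let $\mathcal R_\emptyset$ be the empty run. By recursion on $m\ge1$, we define $\delta_m\in(0,\delta_{m-1}/2]$ and, for each $I$ with $\max I=m$, a finite run $\mathcal R_I$ for $\psi_I$ such that:

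1. $\mathcal R_I$ strictly extends $\mathcal R_{I\setminus\{m\}}$;
2. the estimate produced after $\mathcal R_I$ is within $1/2$ of $(d_{|I|},0)$;
3. every point returned in $\mathcal R_I$ has $t\ge\delta_m$.

Let $\max I=m$ and $I':=I\setminus\{m\}$. The function $\psi_I$ involves only numbers $\delta_i$ with $i<m$, so it is already defined. If $I'\ne\emptyset$, then $\psi_I\ge\psi_{I'}$, with equality for $t\ge\delta_{\max I'}$. Thus $\mathcal R_{I'}$ is admissible for $\psi_I$. This is trivially true if $I'=\emptyset$.

Extend $\mathcal R_{I'}$ to an infinite run for $\psi_I$ in which every returned point has $t>0$. This is possible because such points are dense in $K$, the function $\psi_I+p$ is continuous, and $r>0$. The method solves this problem, so a suitable finite part $\mathcal R_I$ of the run satisfies 1 and 2. There are only finitely many sets $I$ with $\max I=m$. Hence 3 holds for all of them if $\delta_m$ is small enough.

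*The counterexample.* Let $\omega_0$ be the modulus (2.5) built from these $\delta_m$, and let $\omega$ be as in the statement. We claim that $\sup_m\omega(\delta_m)/b_m=\infty$. Indeed, if $\omega(\delta_m)\le Cb_m$ for all $m\ge1$, then for $\delta_{m+1}\le t\le\delta_m$ we would have
$$\omega(t)\le Cb_m=2Cb_{m+1}\le2C\,\omega_0(t),$$
contrary to the choice of $\omega$.

We can therefore choose an infinite set $I$ with $\sum_{m\in I}b_m/\omega(\delta_m)\le1$. By (3.7) and (2.4), $\beta_I(0)-\beta_I(t)\le4\omega(t)$ on $[0,1]$. So the problem with objective $\psi_I$ is $\omega$-calm.

Let $I_N:=\{m_1,\dots,m_N\}$. Then $\psi_I\ge\psi_{I_N}$, with equality for $t\ge\delta_{m_N}$. By 3, each $\mathcal R_{I_N}$ is admissible for $\psi_I$. By 1, these runs are initial segments of one infinite run. By 2, the estimates produced after $\mathcal R_{I_N}$ and $\mathcal R_{I_{N+1}}$ are at least $\sqrt2-1$ apart, for every $N$. So the estimates do not converge strongly. □

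**THEOREM 3.8.** *Let $\Omega$ be a nonempty family of moduli, and let $\mathcal T$ be $\mathcal T_1$ or $\mathcal T_2$. The following statements are equivalent.*

*a) There is a modulus $\omega_0$ such that $\omega(t)=O(\omega_0(t))$ as $t\downarrow0$, for each $\omega\in\Omega$.*

*b) For some fixed modulus, the primal sequence of* AIMSg-2 *converges strongly to a solution on every problem that satisfies* (H1)–(H4) *and is $\omega$-calm for some $\omega\in\Omega$.*

*c) Some method, in the sense of this subsection, solves every problem in $\mathcal T$ that is $\omega$-calm for some $\omega\in\Omega$.*

*In particular, no such method solves all the problems in $\mathcal T$.*

*Proof.* If (a) holds, every problem in (b) is $\omega_0$-calm, so (b) follows from Theorem 3.6(c). Statement (b) implies (c) because AIMSg-2 is a method; the starting point $(y_0,c_0)=(0,1)$ is admissible for every test problem.

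Assume (c). By Proposition 2.6(i), the method solves all the problems in $\mathcal T$ that have a dual solution. The modulus $\omega_0$ of Proposition 3.7 then satisfies (a).

Finally, (a) fails for the family of all moduli, because $\sqrt{\omega_0}$ is a modulus that is not $O(\omega_0)$. □

### 3.4. Comparison with the Algorithm without Anchors

With $\Lambda$ the identity, IMSg takes any $(x_k,z_k)\in A_{r_k}(y_k,c_k)$ and, if $z_k\ne0$, performs the dual update of Step 3 with $s_k>0$. The next example shows that it lacks the primal convergence of Theorems 3.5 and 3.6, even when each subproblem has a unique minimizer and is solved exactly.

**EXAMPLE 3.1.** Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and let $H=\mathbb R$. Put $w_j:=(-1)^je_0+e_{j+1}$ for $j\ge0$. In Example 2.1 take
$$K:=\{w_j:j\ge0\}\cup\{e_0,-e_0\},\qquad h(x):=\sum_{j\ge0}2^{-j}\langle x,e_{j+1}\rangle,\qquad\psi:=\tfrac12h^2-h .$$
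The set $K$ is weakly compact, $h(w_j)=2^{-j}$, $P_*=\{e_0,-e_0\}$ and $\bar q=0$. The subproblem at $(y,c)$ amounts to minimizing
$$\tfrac12z^2-(1+y-c)z\quad\text{over }z\in\{0\}\cup\{2^{-j}:j\ge0\}.$$
In particular, $(0,1)\in D_*$.

Run IMSg from $(y_0,c_0)=(1,1)$ with $r_k=0$, $\alpha_k=1$ and $s_k=1/6$. These choices satisfy the hypotheses of [8, Theorems 3.9 and 3.13]. If $1+y_k-c_k=2^{-k}$, the subproblem has the unique solution $(x_k,z_k)=(w_k,2^{-k})$, and
$$1+y_{k+1}-c_{k+1}=2^{-k}-3s_kz_k=2^{-k-1}.$$
By induction, $x_k=w_k$ for all $k$. This sequence has no weak limit and no strongly convergent subsequence, and $\operatorname{dist}(x_k,P_*)=1$ for all $k$.

The anchored step can also be used to recover a primal solution from an unchanged run of IMSg. Take $\tau_k=0$ in AIMSg-2, with $\Lambda$ the identity. As long as $z_k\ne0$, the sequences $\{(u_k,z_k)\}$ and $\{(y_k,c_k)\}$ are those of the first algorithm of [8]. The proofs of Theorem 3.6(a) and (c) use only $\tau_k\le r_k$, so those statements remain valid.

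We next compare the error conditions. The dual convergence results of [8] assume $(A_1)$, that is,
$$r_k\le\bar q-q_k+R\,\sigma(z_k)\quad\text{for some }R>0\text{ and all }k.$$
The right-hand side is not known when $r_k$ is chosen. In AIMSg the tolerances are prescribed freely, and the threshold in Step 3 ensures that the error is $O(\sigma(z_k))$ whenever the dual point moves.

These gains have a cost. The list of anchors must be stored, and its length is unbounded. The lower bound $\alpha_k\ge\bar\alpha$, which [8] uses for primal convergence, is imposed here throughout. Finally, our results give no rate for $\|x_k-\lim_jx_j\|$.
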